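\documentclass[10pt, conference, letterpaper]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Interest Aggregation with Memoryless Core Routers in Synchronous
Content-Centric Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Routers in Content-Centric Networks aggregate Interests by means of
Pending Interest Tables (PIT), whose size grows with the load. The case
for removing these tables has rested largely on traffic for which
aggregation is rare. We show that core routers can aggregate without them
on every request sequence, provided that routes are fixed, link delays
are known, clocks are synchronized, and edge routers and producers may
keep state. We give a protocol with logarithmic headers whose core
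routers remember nothing from one clock tick to the next. It sends no
more Data over any link than a PIT network without core caches, and it
serves every request within $9D$, where $D$ is the largest round-trip
time. We then determine the price of lower latency for memoryless
protocols that handle each name separately, send Data only downstream,
and have polylogarithmic headers. In networks of $n$ nodes, with latency
at most $\sigma D$, the least worst-case packet overhead per link
relative to PITs is $\Theta(n)$ for $\sigma=1$,
$\Theta(\log n/\log\log n)$ for every fixed $1<\sigma<2$, and $\Theta(1)$
for every fixed $\sigma>2$.
\end{abstract}

\section{Introduction}

In Named Data Networking (NDN) and Content-Centric Networking (CCN), a
consumer obtains an object by sending an \emph{Interest} that names
it~\cite{ndn}. Each router on the way records the Interest in its
\emph{Pending Interest Table} (PIT). The entry stops further Interests
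for that name, and it tells the router where to send copies of the
returning \emph{Data} packet. Because an entry lasts for a round trip to
the producer, the table grows in proportion to the bandwidth-delay
product.

Dabirmoghaddam, Dehghan and Garcia-Luna-Aceves~\cite{source} asked
whether aggregation justifies this cost. Under independent references,
they found that caches leave few Interests to aggregate, and they
recommended forwarding planes with per-route state. Ghali
\emph{et al.}~\cite{ghali} reached a similar conclusion, while Ahmadi
\emph{et al.}~\cite{ahmadi} later found that the benefit varies widely
with the scenario. Such arguments necessarily depend on the traffic. If
many edge routers request a new object at once, no cache holds it, and
the producer's link carries one copy with aggregation and one copy per
edge router without it.

Existing alternatives either give up that saving or pay for it in another
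kind of state. The stateless design of~\cite{ghali} and
CCN-DART~\cite{dart} do not aggregate in the core. CCN-GRAM supports
multicast through a table with an entry for each group~\cite{gram}.
Semi-stateless forwarding keeps per-Interest state at some of the routers
on a path~\cite{semi}. BIER~\cite{bier} and LIPSIN~\cite{lipsin} put the
receivers or the delivery tree in the packet header, which must therefore
grow with the tree, and they need another mechanism to collect the
requests. We know of no earlier result that says \emph{whether the
savings of aggregation can be had on all traffic with neither tables nor
long headers}, or \emph{what must be paid in exchange}.

We answer both questions for synchronous networks with fixed routes and
no caches in the core. Section~\ref{sec:model} sets out the model.
Section~\ref{sec:upper} gives three protocols whose core routers retain
nothing between clock ticks. Edge routers time their Interests so that
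duplicates reach a branching router together. They later send a small
packet that reaches the same router together with the Data, and this
packet does the work of the PIT entry. Table~\ref{tab:results} lists the
guarantees, which hold for every request sequence. We also show how to
run the protocols on links of finite rate with small buffers.

\begin{table}[b]
\centering
\caption{Guarantees of the three protocols. The PIT network sends $P_e$
Data packets over link $e$, $D$ is the largest round-trip time, and $w$
is a free parameter.}
\label{tab:results}
\begin{tabular}{llll}
\hline
Protocol & Latency & Data on $e$ & Control packets on $e$\\
\hline
\textsc{Recall} & $2D+w$ & $(1+\lceil D/w\rceil)P_e$ & $3$ per Data\\
\textsc{Anticipate} & $D+w$ & $(1+\lceil D/w\rceil)P_e$ &
$O(\frac{\log n}{\log\log n})$ per Data\\
\textsc{Survey} & $9D$ & $P_e$ & $11P_e$\\
\hline
\end{tabular}
\end{table}

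Section~\ref{sec:lower} proves matching lower bounds for protocols that
treat names separately, send Data only downstream, and have
polylogarithmic headers. In this class there is a threshold at two round
trips. Above it, constant overhead is possible. Below it, overhead of
order $\log n/\log\log n$ is unavoidable in networks of $n$ nodes, even
with randomization and a small amount of router state.

Several ingredients are borrowed. Ranade~\cite{ranade} makes duplicate
memory requests meet by keeping them in hashed order, although his
switches store direction bits for every request in order to route the
replies. Batching is standard in video servers~\cite{batching}, and
Stoica and Zhang~\cite{dps} move per-flow scheduling state from core
routers into packets. We also use interval labels on
trees~\cite{interval}, a variant of the heavy-path
decomposition~\cite{st}, random initial delays~\cite{lmr}, and per-hop
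jitter regulation~\cite{jitter}. To our knowledge, the timed return of
forwarding state, the batching rule of \textsc{Survey}, and the lower
bounds are new.

\section{CCN Routers with and without Per-Interest State}
\label{sec:model}

Consider a network of $n$ nodes. A node is either a \emph{core router} or
a \emph{host}, that is, an edge router or a producer. All nodes share a
clock that counts integer ticks. Link $e$ has a known delay of
$\delta_e\ge1$ ticks in each direction, and a node may act on a packet in
the tick of its arrival. Except in Section~\ref{sec:rate}, we count the
packets on a link but do not limit its rate.

The routes for each name prefix form a fixed tree. Its root is the
producer, its leaves are edge routers, and its other nodes are core
routers. Let $\ell(v)$ be the delay between $v$ and the root, and let $D$
be the largest value of $2\ell(u)$ over all leaves $u$ of all trees.
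Label each node by the interval of depth-first numbers of its subtree.
These labels have $O(\log n)$ bits and reveal ancestry, so a router that
knows the labels of its children can forward a packet to any descendant.
Such information is static, and we do not count it as per-Interest state.

Requests arrive at edge routers in an arbitrary finite sequence. They may
be thought of as the misses of the edge caches. Core routers have no
caches. Except in Section~\ref{sec:rate}, we fix one name and count only
its packets. The \emph{stamp} of a request issued at leaf $u$ in tick $t$
is $s=t+\ell(u)$, the tick at which an unhindered Interest would reach
the producer.

\subsection{Bounding the Traffic of the PIT Network}

In the \emph{PIT network}, every router aggregates in the usual way and
the producer answers at once. Let $P_e$ be the number of Data packets
that it sends over link $e$.

\begin{lemma}\label{lem:cover}
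If a request at $u$ is served in the PIT network by Data that left the
producer at tick $\tau$, its stamp lies in $[\tau,\tau+2\ell(u)]$. Hence
the stamps of the requests below $e$ can be covered by $P_e$ closed
intervals of length $D$.
\end{lemma}

\begin{proof}
An Interest that reaches a node $v$ at tick $t$ is answered by Data that
leaves the producer by tick $t+\ell(v)$. This is clear at the root. At
any other node, the Interest creates or joins an entry whose own Interest
was forwarded by tick $t$, and the claim follows by induction on depth.
Thus $\tau\le t+\ell(u)$ for a request issued at $u$ in tick $t$. Also
$t\le\tau+\ell(u)$, since the Data cannot arrive before the request.
\end{proof}

\subsection{Defining Per-Name Protocols}

A \emph{per-name protocol} is any distributed algorithm that obeys the
following rules. Nodes may use the clock, the whole topology, and a
shared random string.

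\begin{enumerate}
\item A packet carries one name and at most $b$ further header bits. It
is either a Data packet, which also carries the object, or a
\emph{control packet}. Different names share neither packets nor state.
\item Data originates at the producer and travels only away from the
root. A request is served when Data reaches its edge router. Control
packets may travel on the tree in any direction.
\item Hosts have unlimited memory, and send nothing until they receive a
request or a packet.
\item Between consecutive ticks, a core router is either \emph{idle},
retaining nothing about the name, or \emph{busy}, retaining any amount of
information and possibly the Data. It starts idle. An idle router that
receives nothing sends nothing and stays idle.
\end{enumerate}

The PIT network is a per-name protocol in which a router is busy while it
has an entry. A protocol is \emph{memoryless} if no core router is ever
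busy. Its \emph{overhead} is the least $c$ such that, on every request
sequence, the expected number of packets of all kinds on each link $e$ is
at most $cP_e$.

\section{Algorithms for Aggregation in a Memoryless Core}
\label{sec:upper}

Our protocols work in \emph{rounds}. A round has a \emph{root time}
$\theta$ and delivers the object to a set $U$ of leaves. Each leaf $u$
must know by tick $\theta-\ell(u)$ whether it belongs to $U$, and it need
know nothing about the others. A link is \emph{needed} in the round if
some leaf of $U$ lies below it.

The first two protocols form rounds in the same way. Fix an integer
$w\ge1$. For each multiple $\theta$ of $w$, one round serves the requests
with stamps in $(\theta-w,\theta]$. By Lemma~\ref{lem:cover}, the number
$K_e$ of rounds in which $e$ is needed satisfies
\begin{equation}\label{eq:rounds}
K_e\le\bigl(1+\lceil D/w\rceil\bigr)P_e .
\end{equation}

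\subsection{Recalling State from the Edge}

Algorithm~\ref{alg:recall} describes a round of \textsc{Recall}. When
several Interests meet at a router, one goes on and the others are turned
back. An edge router whose Interest was turned back learns where this
happened, and it sends a Claim to meet the Data there. The producer waits
long enough for every Claim to be on time.

\begin{algorithm}[t]
\caption{A round of \textsc{Recall} with root time $\theta$}
\label{alg:recall}
\footnotesize
\begin{algorithmic}[1]
\Statex \textbf{Edge router $u\in U$:}
\State At tick $\theta-\ell(u)$, send Interest$(u)$ towards the root.
\State On Notice$(u,v)$, send Claim$(u,v)$ towards $v$ at tick
$\theta+D+2\ell(v)-\ell(u)$.
\Statex \textbf{Core router $v$, in each tick:}
\State If Interests arrive, forward one of them. For every other
Interest$(u)$, send Notice$(u,v)$ towards $u$.
\State For each arriving Claim$(u,v)$ addressed to $v$, send towards $u$
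a copy of the Data that arrives in this tick.
\State Forward every Notice, Claim and Data packet that is addressed to
another node.
\Statex \textbf{Producer:}
\State On Interest$(u)$, wait $D$ ticks and send Data towards $u$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:recall}
\textsc{Recall} is a memoryless per-name protocol with $b=O(\log n)$. It
serves each request at $u$ within $2\ell(u)+D+w-1$ ticks. It sends $K_e$
Data packets and at most $3K_e$ control packets over link $e$.
\end{theorem}

\begin{proof}
All Interests of a round that reach $v$ do so at tick $\theta-\ell(v)$.
Hence every needed link carries exactly one of them, and Interests of
different rounds never meet. Let $\pi_u$ be the path travelled by the
Interest of $u$. The paths $\pi_u$ partition the needed links.

Suppose that $\pi_u$ ends at a core router $v$. The Notice reaches $u$ at
tick $\theta+\ell(u)-2\ell(v)$. Since $2\ell(u)\le D$, this is no later
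than the tick at which the Claim must leave. The Claim reaches $v$ at
tick $\theta+D+\ell(v)$.

We claim that Data addressed to $u$ descends $\pi_u$ and is at each node
$y$ of it at tick $\theta+D+\ell(y)$. This holds if $\pi_u$ ends at the
root. Otherwise, the path of the Interest that $v$ forwarded passes
through $v$ and ends higher up. By induction on the depth of the
endpoint, its Data reaches $v$ together with the Claim of $u$, and is
copied.

Only the Interest, Notice, Claim and Data of $u$ use $\pi_u$, which gives
the packet counts. A request with stamp $s\ge\theta-w+1$ is issued at
$s-\ell(u)$ and served by $\theta+D+\ell(u)$.
\end{proof}

\subsection{Avoiding the Second Round Trip}

If the producer answers at once, an edge router has no time to learn
where it should meet the Data. \textsc{Anticipate} therefore fixes a few
meeting places on each path in advance.

Fix an integer $q\ge2$. The \emph{rank} of a non-root node with $N$
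leaves in its subtree is $\lfloor\log_q N\rfloor$. A \emph{block} is a
maximal connected set of non-root nodes of equal rank, and its
\emph{anchor} is the parent of its top node. The path from a leaf $u$ to
the root meets $r\le1+\log_q n$ blocks. Let $y_i$ be the lowest node of
the path in the $i$th of them. Then $y_1=u$, and the anchor of the $i$th
block is $y_{i+1}$, where $y_{r+1}$ is the root. A round with root time
$\theta$ proceeds as follows.

\begin{enumerate}
\item For each $i\le r$, a leaf $u\in U$ sends upward a Claim with
\emph{target} $y_i$ and anchor $y_{i+1}$. It does so at tick
$\theta-\ell(u)+2\ell(y_{i+1})$.
\item A core router compares the arriving Claims that have the same
anchor above it. It discards each Claim whose target is a proper ancestor
of another's target, and it forwards one Claim for each remaining target.
\item At its anchor, a Claim turns around at once and descends to its
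target as an \emph{Escort}.
\item A node sends one copy of the Data over each link on which it sends
at least one Escort in that tick.
\end{enumerate}

\begin{theorem}\label{thm:anticipate}
\textsc{Anticipate} is a memoryless per-name protocol with
$b=O(\log n)$. It serves each request at $u$ within $2\ell(u)+w-1$ ticks.
It sends $K_e$ Data packets and at most $(2q-2+\log_q n)K_e$ control
packets over link $e$. For $q=\Theta(\sqrt{\log n})$, the latter number
is $O(K_e\log n/\log\log n)$.
\end{theorem}

\begin{proof}
Claims with anchor $y$ pass a node $v$ at tick
$\theta+2\ell(y)-\ell(v)$, so they meet there exactly when they belong to
the same round. All Escorts of the round are at $v$ at tick
$\theta+\ell(v)$.

Let $e$ be a needed link with lower endpoint $v$, and let $\mathcal B$ be
the block of $v$. A leaf of $U$ below $e$ sends a Claim for $\mathcal B$
whose target is at or below $v$. A Claim is discarded only in favor of
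one whose target is the same node or a descendant. Hence an Escort
crosses $e$. No packet crosses a link that is not needed. By induction
from the root, the Data reaches each node in the same tick in which that
node sends its Escorts. It therefore crosses each needed link once and
reaches $u$ at $\theta+\ell(u)$.

The Claims for $\mathcal B$ that cross $e$ have pairwise incomparable
targets in $\mathcal B$. If $\mathcal B$ has rank $j$, each target has at
least $q^j$ leaves below it, while $v$ has fewer than $q^{j+1}$. There
are thus at most $q-1$ such Claims. The same bound at the top of
$\mathcal B$ shows that at most $q-1$ Escorts cross $e$. For each of the
at most $\log_q n$ higher blocks, all Claims from below $e$ have the same
target, so only one crosses $e$. Claims for lower blocks do not reach
$e$.
\end{proof}

\subsection{Matching the Data Traffic of the PIT Network}

The factor in~\eqref{eq:rounds} exceeds one for every $w$, because a
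boundary between rounds may separate requests that the PIT network serves
together. \textsc{Survey} removes this loss on all links at once, by
moving the boundary differently in different subtrees.

Let \emph{zone} $i$ consist of the requests with stamps in
$[3iD,3iD+3D)$, and put $z_i=3iD+2D$. A non-root node is \emph{compact}
for zone $i$ if the zone's stamps in its subtree differ by at most $D$
and include one that is at least $z_i$. A request of zone $i$ is
\emph{late} if its stamp is at least $z_i$ or its path to the root
contains a compact node. Otherwise it is \emph{early}. Late stamps are
thus at least $z_i-D$, and early stamps are less than $z_i$.
\emph{Batch} $i$ consists of the late requests of zone $i-1$ and the
early requests of zone $i$.

\begin{lemma}\label{lem:batch}
For every link $e$, at most $P_e$ batches contain a request below $e$.
\end{lemma}

\begin{proof}
Let $v$ be the lower endpoint of $e$, and consider only requests below
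$e$. We first show that if zone $i$ has both early and late requests,
then two of its stamps differ by more than $D$. Suppose that no two do,
and take a late request. If it has a compact node above $v$, all the
requests of the zone are late. If not, some stamp of the zone below $e$
is at least $z_i$. Then $v$ is compact, and again all the requests are
late.

For each batch $i$ with a request below $e$, choose a stamp $s_i$ as
follows. If zone $i-1$ has a late request, take the largest stamp of that
zone, which lies in $[3iD-2D,3iD)$. Otherwise zone $i$ has an early
request, and we take its smallest stamp, which lies in $[3iD,3iD+2D)$.

These ranges give $s_j-s_i>D$ for all $j>i$, with one possible exception:
$j=i+1$, with $s_i$ of the second kind and $s_{i+1}$ of the first. In
that case, $s_i$ and $s_{i+1}$ are the extreme stamps of a zone with both
early and late requests, so again $s_{i+1}-s_i>D$. No interval of length
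$D$ contains two chosen stamps, and Lemma~\ref{lem:cover} completes the
proof.
\end{proof}

The edge routers learn which requests are late through a \emph{survey}.
For zone $i$, this is a round of Algorithm~\ref{alg:recall} with root
time $\theta_i=3iD+3D$ among the leaves that have requests in the zone. A
control packet, the \emph{Verdict}, takes the place of the Data. Each
Interest carries the smallest and largest stamps below it, relative to
the start of the zone. It also carries a \emph{record}, which is the
depth of the highest compact node that it has visited, or $\infty$ if
there is none.

A router combines the extreme stamps of the arriving Interests. If it
finds itself compact, it sets all their records to its own depth. Notices
and Claims keep the record of the Interest that was turned back, and the
producer copies the record it receives into the Verdict. When a router
$v$ copies a Verdict for a Claim, the copy keeps the Verdict's record if
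that record refers to a node above $v$. Otherwise it takes the Claim's
record.

Batch $i$ is then served by an ordinary round of
Algorithm~\ref{alg:recall} with root time $\theta_i+2D$. One header bit
distinguishes the two kinds of round.

\begin{theorem}\label{thm:survey}
\textsc{Survey} is a memoryless per-name protocol with $b=O(\log(nD))$.
It serves each request within $9D$ ticks. It sends at most $P_e$ Data
packets and $11P_e$ control packets over link $e$.
\end{theorem}

\begin{proof}
The record of the Interest of $u$ accounts for the nodes of $\pi_u$.
Above the end of $\pi_u$, the leaf $u$ has the same ancestors as the leaf
whose Verdict is copied. By induction on the depth of that endpoint, the
Verdict of $u$ gives the highest compact node on its whole path. It
arrives at tick $\theta_i+D+\ell(u)\le\theta_i+2D-\ell(u)$, in time for
$u$ to join batch $i$ or batch $i+1$.

A request of batch $i$ has stamp at least $\theta_i-5D$ and is served by
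$\theta_i+3D+\ell(u)$. Its latency is at most $8D+2\ell(u)\le9D$. By
Lemma~\ref{lem:batch}, the delivery rounds put at most $P_e$ Data packets
and $3P_e$ control packets on $e$. By Lemma~\ref{lem:cover}, at most
$2P_e$ zones have a request below $e$, and each of their surveys adds at
most four control packets.
\end{proof}

\subsection{Running on Links of Finite Rate}\label{sec:rate}

Real links need buffers, and we must check that the PIT does not reappear
in them. We now consider all names together. Suppose that each direction
of link $e$ has a FIFO transmitter of rate $R_e$ packets per tick, with
ticks short enough that $R_e\le1$. The nominal delay $\delta_e$ includes
a queueing allowance $(Q+1)/R_e$. After transmission, a packet travels
for at most $\delta_e-(Q+1)/R_e$ ticks, and it may arrive up to $J_e$
ticks sooner than that. Using a timestamp in the header, the receiving
port holds the packet until exactly $\delta_e$ ticks after it joined the
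queue.

To spread the load, each name $x$ has an offset $\phi_x$, known to the
hosts, by which its whole execution is delayed. The offsets are uniform
on $\{0,\dots,w-1\}$ and independent of each other and of the requests.
Let $w\le D$, and let $g$ bound the packets per link in one round. Thus
$g=4$ for \textsc{Recall} and $g=2q+\log_q n$ for \textsc{Anticipate}.
For \textsc{Survey}, take $g=4$ and $w=D$.

\begin{theorem}\label{thm:rate}
There is an absolute constant $K$ with the following property. Suppose
that the requests are issued within $H\ge D$ ticks, and that the PIT
network sends at most $B_eD$ Data packets over $e$ in any $D$ consecutive
ticks. For $0<\eta<1$, put
\[
m=KgD/w,\qquad Q=m\ln(Kn^2H^2/\eta).
\]
If $R_e\ge KmB_eD/w$ for all $e$, then with probability at least
$1-\eta$, every packet meets its nominal delay and the ports of each link
$e$ never hold more than $O(Q+R_eJ_e)$ packets.
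\end{theorem}

\begin{proof}
Consider the execution with nominal delays and no offsets, and fix a link
$e$ and a window of $w$ ticks. The packets of a round are sent within
$O(D)$ ticks of its root time. Hence one name contributes $O(gD/w)\le m$
packets to the window. A name that contributes has a request below $e$
within $O(D)$ ticks of the window. By Lemma~\ref{lem:cover}, the PIT
network also sends its Data over $e$ within $O(D)$ ticks of the window.
There are therefore $O(B_eD)$ such names, and for large enough $K$ the
window contains at most $R_ew/3$ packets.

Now apply the offsets, and let $X$ count the packets offered to one
transmitter of $e$ in an interval of $t$ ticks. If $t>w$, they come from
at most $3t/w$ windows, so $X\le R_et$. If $t\le w$, then
$\E X\le R_et/3$, and $X$ is a sum of independent variables in $[0,m]$,
one for each name. Since $\exp(y)\le1+2y$ on $[0,1]$, we have
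$\E\exp(X/m)\le\exp(2\E X/m)$. Markov's inequality gives
\[
\Pr[X>R_et+Q]\le\exp(-Q/m).
\]
There are $O(n^2H^2)$ relevant pairs of a transmitter and an interval. So
with probability at least $1-\eta$, we have $X\le R_et+Q$ for all of
them.

In that event, no backlog exceeds $Q+1$ and no packet exceeds its
queueing allowance. By induction on time, the real execution coincides
with the nominal one. A receiving port holds a packet for at most
$(Q+1)/R_e+J_e$ ticks. The packets that it holds at one time were thus
offered within an interval of that length, and there are $O(Q+R_eJ_e)$ of
them.
\end{proof}

For \textsc{Survey}, and for \textsc{Recall} with $w=\Theta(D)$, it
suffices to have link rates within a constant factor of $B_e$. The memory
of a port is then a logarithmic term plus the product of its rate and the
jitter of its own link.

\section{Performance Limits}\label{sec:lower}

We return to the model of Section~\ref{sec:model} and ask how much
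overhead a given latency requires.

\subsection{Latency of One Round Trip}

With no slack at all, a memoryless core does no better in the worst case,
up to a constant factor, than plain unicast.

\begin{theorem}\label{thm:one}
Latency $D$ is attained by a memoryless per-name protocol with
$b=O(\log n)$ and overhead at most $2n$. For every $n\ge3$, there is a
tree on which every memoryless per-name protocol that always has latency
at most $D$ has overhead at least $(n-2)/2$.
\end{theorem}

\begin{proof}
For the first claim, each leaf $u$ fetches the object by unicast whenever
a request finds no fetch in progress. The requests that start its fetches
are more than $2\ell(u)$ ticks apart. By Lemma~\ref{lem:cover}, there are
at most $P_e$ of them for every link $e$ above $u$.

For the second claim, join one core router $v$ to the producer and to
$k=n-2$ leaves by links of delay $\delta=2k^2$. Each leaf $u$ receives
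one request at an independent uniform tick $t_u\in[0,\delta)$. Then
$P_e=1$ on every link. If its request were the only one, $u$ would have
to send at $t_u$, and $v$ would have to send to the producer at
$t_u+\delta$.

No leaf hears anything before tick $2\delta$, so until then each behaves
as if it were alone. If the overhead is at most $k$, the probability that
another leaf sends at tick $t_u$ is at most $k^2/\delta=1/2$. When none
does, $v$ sees the same input as if $u$ were alone, and it sends to the
producer. These sends occur at distinct ticks, and their expected number
is at least $k/2$.
\end{proof}

\subsection{Latency Below Two Round Trips}

The next theorem shows that the extra Claims of \textsc{Anticipate}
cannot be avoided. It permits occasional failures, false deliveries such
as those of Bloom filters, and some router state.

\begin{theorem}\label{thm:lower}
Fix $\varepsilon,\gamma\in(0,1)$ and $\beta\ge1$. There are $\kappa>0$
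and an infinite family of trees, with $n$ nodes and $D\le n^2$, for which
the following holds. Suppose that a per-name protocol has
$b\le(\log n)^\beta$, and that on every set of requests issued at tick
$0$:
\begin{enumerate}
\item[(i)] it serves all of them within $(2-\varepsilon)D$ ticks with
probability at least $0.99$;
\item[(ii)] each link with no request below it carries Data with
probability at most $1/4$;
\item[(iii)] the expected number of busy core routers, averaged over the
first $2D$ ticks, is at most $n^{-\gamma}$.
\end{enumerate}
Then on some such set, some link carries more than
$\kappa\log n/\log\log n$ packets in expectation, although $P_e\le1$ on
every link.
\end{theorem}

A protocol that violates (iii) needs more than $Nn^{-\gamma}$ table
entries on average when $N$ names are requested in the offending pattern.
On a fixed network, its tables grow linearly with the load.

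The idea of the proof is that a leaf must send its packets before it
learns anything. A packet helps at a branching router only if it gets
there at almost the same time as the Data. We choose the delays so that a
few sending times can achieve this at only a few depths, however the
packets move among the routers below.

\paragraph{The trees}
Let $L$ be a large integer, and put $k=L^\lambda$, where $\lambda$ is a
fixed integer with $\lambda\ge\max(4/\gamma,\beta+2)$. The producer has
depth $0$ and a single child. The nodes of depths $1,\dots,L$ are core
routers with $k$ children each, and those of depth $L+1$ are leaves. Thus
$k^L\le n\le3k^L$, and $\log n/\log\log n=(1+o(1))\lambda L$.

Put $\rho=L^3$. For $1\le j\le L$, the links between depths $j-1$ and $j$
have delay
\[
\delta_j=n(\rho^{L+1}+\rho^j).
\]
Write $\boldsymbol\delta=(\delta_1,\dots,\delta_L)$ and
$\ell_j=\delta_1+\dots+\delta_j$. The links to the leaves have delay
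$a=\lceil2/\varepsilon\rceil\ell_L$. Then
$D=2(a+\ell_L)=O(nL^{3L+4})$. Since $n^\gamma\ge L^{4L}$, for large $L$
we have $D\le n^2$ and
\begin{equation}\label{eq:scales}
2Dn^{-\gamma}\le n/100,\qquad (2-\varepsilon)D<4a .
\end{equation}
For an integer vector $z$,
\begin{equation}\label{eq:generic}
0<\|z\|_1<\rho\quad\Longrightarrow\quad
|z\cdot\boldsymbol\delta|\ge n\rho .
\end{equation}
Indeed, $z\cdot\boldsymbol\delta/(n\rho)$ is a polynomial in $\rho$ with
coefficients $z_1,\dots,z_L,\sum_i z_i$. Its lowest nonzero coefficient
is not divisible by $\rho$, so its value is a nonzero integer.

By~\eqref{eq:scales}, Data that arrives on time leaves the core before
tick $3a$. Before that tick, the core receives from the leaves only
packets sent before tick $2a$. No leaf receives anything before tick
$2a$. These packets are therefore determined by the random string and by
whether the leaf has a request, and a leaf with no request sends none.
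For a fixed random string, let $S_u\subseteq[0,2a)$ be the set of ticks
at which $u$ sends if it has a request.

\paragraph{Meeting the Data}
Let $Z_j$ be the set of integer vectors $z$ with $z_i=1$ for $i\le j$,
$z_i\le-1$ for $i>j$, and $\|z\|_1\le L^{3/2}$. A pair of ticks
$(s,\tau)$ \emph{fits depth $j$} if
\begin{equation}\label{eq:fit}
|s+a-\tau-z\cdot\boldsymbol\delta|\le2n
\quad\text{for some }z\in Z_j .
\end{equation}
We shall see that this is necessary for a packet sent by a leaf at $s$ to
affect, from below, what a router of depth $j$ does with Data that the
producer sent at $\tau$.

\begin{lemma}\label{lem:fit}
For any finite sets $S$ and $T$ of ticks, the pairs in $S\times T$ fit at
most $|S|+|T|$ of the depths $1,\dots,L$.
\end{lemma}

\begin{proof}
For each fitted depth $j$, choose one pair and one vector $z^{(j)}$
satisfying~\eqref{eq:fit}. The pairs are the edges of a bipartite
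multigraph with sides $S$ and $T$. It suffices to show that this graph
has no cycle, where two parallel edges count as a cycle.

Suppose that it has one, and give its edges alternating signs
$\chi_j=\pm1$. The terms $s$, $a$ and $\tau$ cancel in the signed sum
of~\eqref{eq:fit}. Thus $z=\sum_j\chi_jz^{(j)}$ satisfies
$|z\cdot\boldsymbol\delta|\le2nL<n\rho$ and $\|z\|_1\le L^{5/2}<\rho$.
By~\eqref{eq:generic}, $z=0$.

Let $j$ be the least depth on the cycle, so that $j<L$. Every other
vector on the cycle has coordinate $j+1$ equal to $1$, and the signs sum
to zero. Hence $z_{j+1}=\chi_j\bigl(z^{(j)}_{j+1}-1\bigr)\ne0$, a
contradiction.
\end{proof}

\paragraph{A random request set}
In each of the $k$ subtrees rooted at depth $2$, independently place a
\emph{gadget} as follows. Choose $j$ uniformly from $\{2,\dots,L\}$, and
choose a uniform router $v$ of depth $j$ in the subtree. For each child
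$i\in\{1,\dots,k\}$ of $v$, choose a uniform leaf $u_i$ in the subtree of
that child. Finally, choose a uniform subset
$A\subseteq\{1,\dots,k\}$. The leaves $u_i$ with $i\in A$ receive
requests at tick $0$.

For a set $T$ of ticks, call index $i$ of a gadget \emph{$T$-timely} if
some pair in $S_{u_i}\times T$ fits the gadget's depth $j$. For fixed
$T$, this does not depend on $A$.

Select one gadget uniformly at random, and from now on let $j$, $v$,
$u_i$ and $A$ refer to it. Let $T^*$ be the set of ticks before $3a$ at
which the producer sends Data. Let $G$ be the set of children to which
$v$ sends Data before tick $3a$. Put $C=L/10^4$, and call an execution
\emph{good} if:
\begin{enumerate}
\item[(a)] $A\subseteq G$ and $|G|\le7k/8$;
\item[(b)] the core routers are busy for at most $n$ ticks in total
before tick $3a$;
\item[(c)] $|T^*|\le C$, and the link above $v$ carries at most $C$
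packets;
\item[(d)] at most $k/16$ indices of the gadget are $T^*$-timely.
\end{enumerate}

\begin{lemma}\label{lem:likely}
Suppose that (i)--(iii) hold, and that on every set of requests at tick
$0$ each link carries at most $C/100$ packets in expectation. For large
$L$, the execution is then good with probability at least $1/5$.
\end{lemma}

\begin{proof}
By (i), $A\subseteq G$ fails with probability at most $0.01$. By (ii),
$\E|G|\le k/2+k/8$, so $|G|>7k/8$ has probability at most $5/7$. By
Markov's inequality, (iii) and~\eqref{eq:scales}, condition (b) and the
two parts of (c) each fail with probability at most $0.01$. Let $\bar S$
be the average of $|S_u|$ over all leaves. The bound on the leaf links
gives $\E\bar S\le C/100$, so $\bar S>C$ also has probability at most
$0.01$.

Fix a random string with $\bar S\le C$, and fix $T\subseteq[0,3a)$ with
$|T|\le C$. Let $f(T)$ be the fraction of $T$-timely indices, averaged
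over the $k$ gadgets. In any gadget, the leaf of a uniform index is
uniform in the gadget's depth-$2$ subtree and independent of the chosen
depth. Lemma~\ref{lem:fit} therefore gives
\[
\E f(T)\le\frac{\bar S+|T|}{L-1}\le\frac1{2000}.
\]
By Hoeffding's inequality~\cite{hoeffding}, an average of $k$ independent
variables in $[0,1]$ exceeds its mean by $\xi$ with probability at most
$\exp(-2\xi^2k)$. So $f(T)>1/1000$ has probability $\exp(-\Omega(k))$.

There are at most $(3a+1)^C=\exp(o(k))$ choices of $T$. Hence, with
probability $1-o(1)$, we have $f(T)\le1/1000$ for all of them, including
$T^*$ if (c) holds. In that case at most a fraction $0.016$ of the
gadgets violate (d). The total probability of failure is at most
$5/7+0.05+0.016+o(1)<4/5$.
\end{proof}

\paragraph{What the branching router can know}
Now fix the random string and all the choices above except the set $A$ of
the selected gadget. The execution is then a function of $A$. The
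\emph{signature} of a good execution consists of three items: the set
$T^*$; the packets that $v$ receives from its parent before tick $3a$,
with their arrival ticks; and the set of $T^*$-timely indices that belong
to $A$.

\begin{lemma}\label{lem:signature}
Good executions with the same signature have the same set $G$.
\end{lemma}

\begin{proof}
Let $A$ and $A'$ give good executions with the same signature. Suppose
that $v$ sends Data to some child at a tick $t<3a$ under $A$ but not
under $A'$. Say that the executions \emph{differ at} $(y,t')$ if core
router $y$ enters tick $t'$ in different states or receives different
packets in that tick. They differ at $(v,t)$.

Trace this difference backwards. If the states of $y$ differ on entering
$t'$, then $y$ was busy between $t'-1$ and $t'$ in at least one
execution, and the executions differ at $(y,t'-1)$. If the packets
received over a link of delay $\delta$ differ, then the neighbor sent
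different packets at $t'-\delta$. This neighbor is not the parent of $v$,
because the signatures agree. If it is a core router, the executions
differ there at $t'-\delta$, and we continue.

Time decreases at every step, and the executions do not differ at any
core router at tick $0$. The chain thus stays in the subtree of $v$ and
ends at a leaf that sent different packets at some tick $s<2a$. This leaf
is $u_i$ for an index $i$ in exactly one of $A$ and $A'$, and
$s\in S_{u_i}$.

For each $h$ with $j<h\le L$, let $m_h\ge1$ count the crossings of the
chain between depths $h-1$ and $h$. Applying (b) to both executions gives
\[
t=s+a+\sum_{h>j}m_h\delta_h+W,\qquad 0\le W\le2n .
\]
Under $A$, the Data that $v$ sends at $t$ came straight down from the
producer, pausing only at busy routers. Hence
\[
t=\tau+\ell_j+W',\qquad \tau\in T^*,\quad 0\le W'\le n .
\]
Since $\sum_h m_h\le3a/\delta_1=O(L)$, the vector
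$(1,\dots,1,-m_{j+1},\dots,-m_L)$ lies in $Z_j$ for large $L$.
Subtracting the two equations shows that $(s,\tau)$ fits depth $j$. Thus
$i$ is $T^*$-timely, and the signatures cannot agree.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By (c), the first two items of a signature can be written in
$O(C(b+\log n))$ bits. This is $o(k)$, since $\lambda\ge\beta+2$. Given
$T^*$, the third item has at most $2^{k/16}$ values by (d). By
Lemma~\ref{lem:signature} and (a), all good sets $A$ with one signature
are subsets of one set of size at most $7k/8$. So at most
$2^{15k/16+o(k)}$ of the $2^k$ sets $A$ give a good execution, and the
probability of a good execution tends to zero.

By Lemma~\ref{lem:likely}, some request set must therefore put more than
$C/100=L/10^6$ packets on some link in expectation. This proves the
theorem with $\kappa=1/(2\cdot10^6\lambda)$.
\end{proof}

\subsection{Overhead as a Function of Latency}

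\begin{corollary}\label{cor:main}
Fix $\beta\ge2$ and $\sigma\ge1$. Let $c_\sigma(n)$ be the least overhead
achievable on all networks of at most $n$ nodes by memoryless per-name
protocols that have $b\le(\log n)^\beta$ and always serve requests within
$\sigma D$ ticks. Then
\[
c_\sigma(n)=
\begin{cases}
\Theta(n), & \sigma=1,\\
\Theta(\log n/\log\log n), & 1<\sigma<2,\\
\Theta(1), & \sigma>2.
\end{cases}
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:one} covers $\sigma=1$. For $\sigma>2$, use
Theorem~\ref{thm:recall} with $w=\lfloor(\sigma-2)D\rfloor+1$. For
$1<\sigma<2$, use Theorem~\ref{thm:anticipate} with
$w=\lfloor(\sigma-1)D\rfloor+1$.

For the lower bound in this last range, a protocol of finite overhead
sends nothing over a link with $P_e=0$, so it satisfies (i)--(iii) with
$\varepsilon=2-\sigma$. Apply Theorem~\ref{thm:lower}, with $\beta+1$ in
place of $\beta$, to the largest tree of the family that has at most $n$
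nodes. The family has a tree for every large $L$, so the logarithm of the
size of this tree is $(1-o(1))\log n$.
\end{proof}

\section{Final Remarks and Conclusions}

We have shown that, in a synchronous network with fixed routes and no
core caches, the bandwidth savings of Interest aggregation do not require
per-Interest state in the core. On every request sequence: (1) a
memoryless core can match the Data traffic of the PIT network on every
link, with latency at most $9D$; (2) constant overhead is possible with
latency slightly above $2D$; and (3) latency slightly above one round
trip is possible at the cost of a factor $O(\log n/\log\log n)$ in
control packets. For per-name protocols with polylogarithmic headers,
overhead of that order is necessary in the worst case at any fixed
multiple of $D$ below two. In this setting, the case for removing PITs
from the core need not depend on aggregation being rare.

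Our protocols rely on a common clock and on delays known to within the
jitter that the ports can absorb. They keep state at the hosts, put
labels of edge routers in packets, and do not reproduce the shorter wait
of a request that joins an existing PIT entry. We have not modeled packet
loss or route changes, and the constants in Theorems~\ref{thm:rate}
and~\ref{thm:lower} are not optimized. The case $\sigma=2$ of
Corollary~\ref{cor:main} remains open. So does the question of whether
Theorem~\ref{thm:lower} extends to protocols that code across names or
send Data upstream.

\end{document}
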